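\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\sh}{\mathsf S}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\large\bf Minimax rates of drift estimation for nonlinear fractional\\
Ornstein-Uhlenbeck processes observed at a fixed step}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:}
Let $X$ solve $dX_t=b(X_t)dt+dB_t$ in $\R^d$, where $B$ is a fractional Brownian motion with known Hurst parameter $H\neq\frac12$. The unknown drift is strongly contracting, and is the sum of an affine map and a function with $s\geq3d+2/H+5$ bounded derivatives supported in a given cube. It need not be a gradient. One trajectory is observed at $n$ equidistant times, with an arbitrary fixed step. We prove that the minimax $L^2$ rate for $b$ is
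\[
n^{-s/(2s+2\nu+d)}+n^{H-1},\qquad \nu=1/H\ \mbox{ if }d\geq2,\qquad \nu=1/H-1\ \mbox{ if }d=1.
\]
When $H<\frac34$, the second term affects only the additive constant of the drift. The upper bound comes from a global Lipschitz stability estimate, which recovers $b$ from the law of finitely many consecutive observations with a loss of $\nu$ derivatives.

\medskip\noindent{\bf Key words:} fractional Brownian motion, low-frequency observation, nonparametric drift estimation, minimax rate, inverse problem, Wiener chaos.}

\section{Introduction}

Let $B$ be a $d$-dimensional fractional Brownian motion with known Hurst parameter $H\in(0,1)$, and let $X$ be the solution of
\begin{equation}\label{sde}
X_0=x_0\in\R^d,\qquad dX_t=b(X_t)dt+dB_t,\qquad b(x)=\mu-\Theta x+f(x).
\end{equation}
The vector $\mu$, the matrix $\Theta$ and the function $f:\R^d\to\R^d$ are unknown. The case $f=0$ is the fractional Ornstein-Uhlenbeck process. Fix a compact cube $K$, an integer $s$ and numbers $0<\kappa<L$. We denote by $\cB$ the class of drifts such that $f$ is supported in $K$ and
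\begin{equation}\label{class}
|\mu|,\ \|\Theta\|,\ \|f\|_{W^{s,\infty}(\R^d)}\leq L,\qquad (b(x)-b(y))\cdot(x-y)\leq-\kappa|x-y|^2\quad(x,y\in\R^d).
\end{equation}
For $\ell(x)=\mu-\Theta x$ we put $|\ell|=|\mu|+\|\Theta\|$, and we measure errors in the norm $\|\ell+f\|=|\ell|+\|f\|_{L^2}$. The data are $X_{i\Delta}$, $i=0,\ldots,n$, and $T=n\Delta$. The step $\Delta>0$ is fixed and may be large. Our purpose is to find how accurately these data determine $b$.

For $b(x)=-\theta x$ in dimension one, Es-Sebaiy \cite{E} proved that a least squares estimator is consistent when the step tends to zero, and gave Berry-Ess\'een bounds for $\frac12<H<\frac34$. Recent bounds for high-frequency data can be found in \cite{D,EC}. In the scalar linear model the step can also be kept fixed, see \cite{HH,TLYYC} for moment estimators and \cite{TYZ} for the likelihood. These works use the fact that the observations are Gaussian.

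Less is known about nonlinear drifts. Comte and Marie \cite{CM} study nonparametric estimation from a continuous record. The works closest to ours are those of Panloup, Tindel and Varvenne \cite{PTV} and of Haress and Richard \cite{HR}, who use minimum distance estimators at a fixed step. They obtain rates for a finite-dimensional parameter under the contraction condition in (\ref{class}). They assume that the parameter is a H\"older function of a stationary law, and verify this assumption in particular examples. We know of no published minimax rate for a nonparametric drift at a fixed step when $H\neq\frac12$.

For $H=\frac12$ the scalar problem was solved by Gobet, Hoffmann and Rei\ss\ \cite{GHR}, and Nickl \cite{N} treats a reversible multidimensional model. Their tool is the self-adjoint transition operator, which has no counterpart here. Without reversibility, even a linear drift may fail to be identifiable from Brownian data. This is the aliasing problem of \cite{P,HS}. Tsai and Chan \cite{TC} observed that long memory removes it in scalar linear Gaussian models.

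Our results hold under the assumptions
\begin{equation}\label{ass}
H\neq\tfrac12,\qquad s\geq3d+\tfrac2H+5.
\end{equation}
Set
\[
\varepsilon_n=n^{-\frac{s}{2s+2\nu+d}},\qquad
\nu=\begin{cases}1/H&\mbox{if }d\geq2,\\ 1/H-1&\mbox{if }d=1.\end{cases}
\]
Theorems \ref{upper} and \ref{lower} show that, for every $\Delta>0$,
\begin{equation}\label{main}
\inf_{\widetilde b}\ \sup_{b\in\cB}\ \big(E\|\widetilde b-b\|^2\big)^{1/2}\asymp\varepsilon_n+n^{H-1},
\end{equation}
where the infimum runs over all estimators. If also $H<\frac34$, the error of our estimator equals the constant vector $B_T/T$ up to $O(\varepsilon_n)$, and the minimax rate for $f$ alone is $\varepsilon_n$. No identifiability condition is assumed. Instead, Theorem \ref{stab} proves a Lipschitz stability inequality on the whole class $\cB$. The estimator uses finitely many test functions. Their number comes from a compactness argument and is not explicit.

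The proof treats high and low spatial frequencies separately. An oscillation of the drift at frequency $k$ is averaged out by the noise, except within a time $|k|^{-1/H}$ of an observation. To first order, what remains is a divergence, and this explains the two values of $\nu$. For low frequencies we use correlations between distant times. They vary slowly, so their values at the sampling times determine them at all large times, up to errors smaller than any power. When $H\neq\frac12$ their asymptotic expansions contain enough information to identify $b$. The passage from a high-frequency estimate and injectivity to stability is a familiar scheme in inverse problems, see e.g.\ \cite{SU}.

Section 2 collects the Gaussian tools. Section 3 proves identifiability, stability, the upper bound and the lower bound, in this order.

\section{Preliminaries}

We refer to \cite{J,NP} for Gaussian analysis. We take $B$ to be two-sided, and put
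\[
\gamma=2-2H,\qquad\rho(t)=H(2H-1)|t|^{-\gamma},\qquad\jp k=1+|k|,\qquad\widehat\varphi(k)=\int e^{-ik\cdot x}\varphi(x)dx.
\]
The norm of $L^p(\Omega)$ is $\|\cdot\|_p$. For $\varphi\in C_c^\infty(\R,\R^d)$, the variable $B(\varphi)=\int\varphi\cdot dB$ has variance $c_H\int|\widehat\varphi(\lambda)|^2|\lambda|^{1-2H}d\lambda$. If $\varphi_1,\varphi_2$ have disjoint supports, then
\[
E[B(\varphi_1)B(\varphi_2)]=\iint\varphi_1(u)\cdot\varphi_2(v)\rho(u-v)dudv.
\]
Let $\cH$ be the first Wiener chaos. For each compactly supported $h\in H^1(\R,\R^d)$ there is $h^*\in\cH$ with $E[h^*B(\varphi)]=\int h\cdot\varphi$ for all $\varphi$. Its variance is
\[
c_H'\int|\widehat h(\lambda)|^2|\lambda|^{2H-1}d\lambda\leq C\big(\|h\|_{L^1}^2+\|h'\|_{L^2}^2\big).
\]
Hence, for $m\geq1$,
\begin{equation}\label{rep}
\|h^*\|_2\leq C\sqrt m\,\|h\|_{H^1}\leq Cm\|h\|_{C^1}\qquad\mbox{if $h$ is supported in }[-m-1,1].
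\end{equation}
The $h^*$ with $h\in C_c^\infty$ are dense in $\cH$, because the elements of $\cH$ correspond to tempered distributions $\varphi$. For a functional $F$ of the increments of $B$, we write $\partial_hF$ for the derivative of $F(B+\epsilon\int_0^\cdot h)$ at $\epsilon=0$. The integration by parts formula reads $E[\partial_hF]=E[Fh^*]$.

The Wick product $\wick{u_1\cdots u_j}$ of elements of $\cH$ is a polynomial in the $u_i$, affine in each of them, whose coefficients are polynomials in their covariances. Its $L^2$ norm is at most $\sqrt{j!}\prod\|u_i\|_2$. Conditioning it on a closed subspace of $\cH$ replaces each $u_i$ by its projection.

Let $F\circ\sh_t$ denote the functional $F$ evaluated on $B_{t+\cdot}-B_t$. We call $F$ \emph{local} if there are $c>0$ and variables $F^{(m)}$, depending only on the increments of $B$ in $[-m,0]$, such that
\[
\|F\|_p+e^{cm}\|F-F^{(m)}\|_p\leq C_p\qquad\mbox{for all }p,m\geq1.
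\]
In the next two lemmas $N\to\infty$. The error terms depend on the local variables only through $c$ and the $C_p$.

\begin{lemma}\label{interp}
Let $F_0,\ldots,F_j$ be local, let $q\geq1$, and put $A(t)=E\prod_iF_i\circ\sh_{t_i}$ for $t\in\R^{j+1}$. If the $t_i$ are at mutual distances at least $N/2$, then
\[
A(t)=\sum_z\lambda_z(t)A(z)+O(N^{-q}).
\]
Here $z$ runs over the integer vectors with $\lfloor t_i\rfloor\leq z_i<\lfloor t_i\rfloor+q$, and $\lambda_z(t)$ are the Lagrange interpolation coefficients of this grid. They are bounded, and if $t_0=0$ they vanish unless $z_0=0$.
\end{lemma}

\begin{proof}
Take $m=\lceil\log^2N\rceil$. Replacing each $F_i$ by $F_i^{(m)}$ gives a function $A_m=A+O(N^{-q})$. Let $\cH_m$ be the first chaos of $[-m,0]$. The noise in the windows $[t_i-m,t_i]$ is a Gaussian process indexed by $\cH_m^{j+1}$, with covariance $I+\Sigma(t)$. The diagonal blocks of $\Sigma(t)$ vanish, and its block $(i,l)$ has kernel $\rho(t_i-t_l+u-v)I_d$. By tensorizing (\ref{rep}) after a cutoff, the Hilbert-Schmidt norm of a block is at most $Cm^2$ times the $C^2$ norm of its kernel on $[-m-1,1]^2$. Therefore
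\[
\|\partial^\alpha\Sigma(t)\|_{HS}\leq C_\alpha m^2N^{-\gamma-|\alpha|}.
\]
Suppose $\|\Sigma\|_{HS}\leq\frac12$. With respect to the law of independent windows, the joint law has the density $\sum_{l\geq0}I_{2l}(\Sigma^{\otimes l})/(2^ll!)$, where $I_{2l}$ is the multiple Wiener integral. Indeed, the $l$th term has $L^2$ norm at most $\|\Sigma\|_{HS}^l$, and the sum gives the right Laplace transform. It follows that
\begin{equation}\label{series}
A_m(t)=\sum_{l\geq0}A_{m,l}\big(\Sigma(t),\ldots,\Sigma(t)\big),
\end{equation}
where $A_{m,l}$ is an $l$-linear form of norm at most $\prod_i\|F_i^{(m)}\|_2$. Thus $|\partial^\alpha A_m|\leq C_\alpha N^{-|\alpha|}$. On a box of fixed size around $t$, $A_m$ is then within $O(N^{-q})$ of a polynomial of degree less than $q$. Lagrange interpolation reproduces this polynomial.
\end{proof}

Fix cutoffs $\vartheta_m$, equal to $1$ on $[-m,0]$, supported in $[-m-1,1]$ and bounded in $C^1$. For local $F$ and smooth $h_1,\ldots,h_j$, put
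\[
R_F^m(h_1,\ldots,h_j)=E\big[F^{(m)}\wick{(\vartheta_mh_1)^*\cdots(\vartheta_mh_j)^*}\big].
\]
This number is unchanged if $(\vartheta_mh_i)^*$ is replaced by an element of $\cH$ with the same projection on $\cH_m$, for instance by $(\vartheta_{m+1}h_i)^*$. Consequently
\begin{equation}\label{tel}
|R_F^{m+1}-R_F^m|\leq Ce^{-cm}\prod_im\|h_i\|_{C^1([-m-2,1])}.
\end{equation}
So $R_F=\lim_mR_F^m$ exists when the $h_i$ and $h_i'$ have sufficiently slow exponential growth. For $\alpha\in\{0,1,\ldots\}^j$ and a list $e=(e_1,\ldots,e_j)$ of coordinate vectors, define
\[
c_F(\alpha,e)=R_F\Big(\frac{u^{\alpha_1}}{\alpha_1!}e_1,\ldots,\frac{u^{\alpha_j}}{\alpha_j!}e_j\Big).
\]
Given $q$, choose $\psi\in C_c^\infty(-1,0)$ with integral $1$ and with vanishing moments of orders $1,\ldots,q$. Set
\[
B[t]=\int\psi(u-t)dB_u,\qquad W=\wick{(e_1\cdot B[t_1])\cdots(e_j\cdot B[t_j])}.
\]

\begin{lemma}\label{resp}
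Let $F$ be local.

(i) If $|t-t_i|\geq N/2$ for $i=1,\ldots,j$, then
\[
E[W\,F\circ\sh_t]=\sum_{\alpha\in\{0,\ldots,q-1\}^j}c_F(\alpha,e)\prod_i\rho^{(\alpha_i)}(t-t_i)+O(N^{-q}).
\]
The same formula holds with $\int\psi(u-t)F\circ\sh_u\,du$ in place of $F\circ\sh_t$.

(ii) If $EF=0$ and all the $c_F(\alpha,e)$ vanish, for all $j\geq1$, then $F=0$.
\end{lemma}

\begin{proof}
(i) Let $m=\lceil\log^2N\rceil$. Up to $O(N^{-q})$, the left side is $R_F^m(h_1,\ldots,h_j)$, where
\[
h_i(v)=e_i\int\psi(w)\rho(t-t_i+v-w)dw=e_i\sum_{l<q}\frac{v^l}{l!}\rho^{(l)}(t-t_i)+O(m^qN^{-\gamma-q})
\]
in $C^1([-m-1,1])$. By (\ref{rep}), the remainders contribute $O(m^CN^{-\gamma-q})=O(N^{-q})$. By (\ref{tel}), we may replace $R_F^m$ by $R_F$ on the polynomials. The last assertion follows from the vanishing moments of $\psi$.

(ii) By (\ref{tel}), $z\mapsto R_F(e^{z_1u}e_1,\ldots,e^{z_ju}e_j)$ is holomorphic on a product of strips $|\mathrm{Re}\,z_i|<c'$, and grows polynomially on the imaginary axes. Its Taylor coefficients at $0$ are the $c_F(\alpha,e)$, so it vanishes. Fourier inversion gives
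\[
E[F\wick{h_1^*\cdots h_j^*}]=R_F(h_1,\ldots,h_j)=0\qquad(h_i\in C_c^\infty).
\]
These Wick products and the constants span a dense subspace of $L^2$.
\end{proof}

\section{Asymptotic behavior of the minimax risk}

We assume (\ref{ass}) throughout this section. By self-similarity, $\Delta^{-H}X_{\Delta t}$ solves (\ref{sde}) with the drift $\Delta^{1-H}b(\Delta^H\cdot)$. This changes only $x_0$, $K$ and the numerical bounds in (\ref{class}), so we take $\Delta=1$. Constants may depend on $x_0,H,\Delta,\cB$ and on the test functions at hand. Put
\[
M=s-2\geq3d+\tfrac2H+3,\qquad\sigma=d+\tfrac1H.
\]
The class $\cB$ is convex, and is compact for the norm $|\ell|+\|f\|_{C^{M+1}}$.

By (\ref{class}), the equation has a unique stationary solution $Y=Y^b$. It is the limit, as $m\to\infty$, of the solution $Y^{(m)}$ started from $0$ at time $-m$, see \cite{GKN}. All these solutions have bounded moments of every order, uniformly over $\cB$, as one sees by subtracting a stationary fractional Ornstein-Uhlenbeck process. Two solutions with the same drift and noise approach each other at the rate $e^{-\kappa t}$. Thus $\varphi(Y_0)$ is local for Lipschitz $\varphi$, and $e^{-ik\cdot Y_0}/\jp k$ is local uniformly in $k$.

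Let $U_{t,u}$ solve $\partial_tU_{t,u}=\nabla b(Y_t)U_{t,u}$ with $U_{u,u}=I$, so that $\|U_{t,u}\|\leq e^{-\kappa(t-u)}$. Put $[h]=\sup_t\int_t^{t+1}|h|$. If $[h]<\infty$, then $\partial_hY_t=\int_{-\infty}^tU_{t,u}h(u)du$. Each higher derivative solves the same linear equation, with a source made of lower derivatives. By induction, if all $[h_i]\leq1$,
\begin{equation}\label{der}
\begin{aligned}
|\partial_{h_1}\cdots\partial_{h_j}Y_t|&\leq C&&(1\leq j\leq M+1),\\
\|\partial_{h_1}\cdots\partial_{h_j}U_{t,u}\|&\leq C(t-u)e^{-\kappa(t-u)/2}&&(1\leq j\leq M).
\end{aligned}
\end{equation}
Likewise, $Y$ and $U$ depend continuously on $b$. The derivative of $Y$ with respect to $b$ in a Lipschitz direction $g$ is
\[
\dot Y_t=\int_{-\infty}^tU_{t,u}\,g(Y_u)du.
\]
The variable $\dot Y_0$ is local: the same expression for $Y^{(m)}$ differs from it by $O(me^{-\kappa m})$ in every $L^p$. For a functional $G$ of $Y$, we denote by $\dot G$ its derivative in the direction $\dot Y$.

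For a random variable $\Psi$ define
\[
\|\Psi\|_*=\sup_{0\leq j\leq M,\ [h]\leq1}\|\partial_h^j\Psi\|_2,\qquad\chi_b^\Psi(k)=E[\Psi e^{-ik\cdot Y_0}].
\]
Let $p_b^\Psi$ be the inverse Fourier transform of $\chi_b^\Psi$. In particular, $p_b=p_b^1$ is the density of $Y_0$. Choose $\tau_0\in(0,1)$ such that $\|U_{t,u}-I\|\leq\frac12$ for $0\leq t-u\leq\tau_0$, and a smooth probability density $\psi_0$ supported in $(-\tau_0,0)$.

\begin{lemma}\label{osc}
The density $p_b$ is positive everywhere, and
\begin{equation}\label{one}
|\chi_b^\Psi(k)|\leq C\jp k^{-M}\max_{j\leq M,\ |v|=1}\|\partial_{\psi_0v}^j\Psi\|_2.
\end{equation}
The bound (\ref{one}) also holds with $Y_0^{(m)}$ in place of $Y_0$. For $t<0$ and $k,k'\in\R^d$, let
\[
\tau=|t|\wedge1,\qquad\Lambda=1+|k-k'|+|k|\tau^H,\qquad\phi=-k\cdot Y_0+k'\cdot Y_t.
\]
Then, for some $\delta\in(0,1)$ depending only on $H$ and $M$,
\begin{align}
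|E[\Psi e^{i\phi}]|&\leq C\|\Psi\|_*\Lambda^{-M},\label{two}\\
\big|E[\Psi e^{i\phi}]-e^{-|k|^2|t|^{2H}/2}\chi_b^\Psi(k-k')\big|&\leq C\|\Psi\|_*\tau^{H\delta}\Lambda^{1-M}.\label{three}
\end{align}
\end{lemma}

\begin{proof}
Write $B=B^\perp+Z\int_0^\cdot\psi_0$, where $Z$ is a nondegenerate Gaussian vector independent of $B^\perp$. Given $B^\perp$, the derivative of $Z\mapsto Y_0$ is within $\frac12$ of the identity. So $Y_0$ has a positive, continuous and uniformly bounded conditional density, and $p_b>0$.

Suppose that $\|h^*\|_2\leq C$, and that a phase $\phi$ satisfies $|\partial_h\phi|\geq c\lambda$ and $|\partial_h^j\phi|\leq C\lambda$ for $1\leq j\leq M+1$. Iterating the identity
\[
E[\Psi e^{i\phi}]=E\Big[e^{i\phi}(h^*-\partial_h)\frac{\Psi}{i\partial_h\phi}\Big]
\]
gives $|E[\Psi e^{i\phi}]|\leq C\lambda^{-M}\max_{j\leq M}\|\partial_h^j\Psi\|_2$. The phase $-k\cdot Y_0$ and the direction $h=\psi_0k/|k|$ give (\ref{one}).

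For (\ref{two}), put $l=k-k'$. First take $h(u)=\tau^{H-1}\psi_0(u/\tau)k/|k|$. Then $\|h^*\|_2$ does not depend on $\tau$, $[h]=\tau^H$ and $\partial_hY_t=0$. We may therefore take $\lambda=|k|\tau^H$. Next take $h=\psi_0(\cdot-t)l/|l|$, and write $\phi=-l\cdot Y_t-k\cdot(Y_0-Y_t)$. Since $h$ vanishes on $[t,0]$, the derivatives of $Y_0-Y_t$ are $O(\tau)$. We may therefore take $\lambda=|l|$ whenever $|l|\geq C'|k|\tau^H$, for a large constant $C'$. These two bounds and the trivial one give (\ref{two}).

The left side of (\ref{three}) is at most $C\|\Psi\|_*\Lambda^{-M}$, by (\ref{one}) and (\ref{two}). This suffices if $|t|\geq1$. If $|t|<1$, the equation gives
\[
\|\phi+l\cdot Y_0-k\cdot B_t\|_2\leq C(|l|\tau^H+|k|\tau).
\]
Now write $B=B^\perp+Z\int_0^\cdot h_t$ with $Z=B_t/\tau^H$ independent of $B^\perp$, where
\[
h_t(u)=H\tau^{-H}\big(|u|^{2H-1}\mathrm{sgn}(u)-|u-t|^{2H-1}\mathrm{sgn}(u-t)\big).
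\]
Separating $|u|\leq2\tau$ from $|u|>2\tau$ shows that $[h_t]\leq C\tau^{H\wedge(1-H)}$. Let $F=\Psi e^{-il\cdot Y_0}$. The Gaussian Poincar\'e inequality in the variable $Z$ yields
\[
\big|E[Fe^{ik\cdot B_t}]-E[F]\,E[e^{ik\cdot B_t}]\big|\leq\|F-E[F|B^\perp]\|_2\leq C\|\Psi\|_*\jp l\tau^{H\wedge(1-H)}.
\]
So the left side of (\ref{three}) is also at most $C\|\Psi\|_*\Lambda\tau^{H\wedge(1-H)}$. The geometric mean of the two bounds, with weights $\frac M{M+1}$ and $\frac1{M+1}$, is (\ref{three}).
\end{proof}

\subsection{Identification of the drift}

A \emph{monomial} is a function $G(y)=\prod_{i=1}^j\varphi_i(y_{z_i})$ of a path $y$, where $j\geq0$, the $z_i$ are distinct negative integers, and each $\varphi_i$ is a coordinate of the identity map or of an element of $\cB$. We also write $G$ for $G(Y)$.

\begin{prop}\label{inj}
Let $b\in\cB$.

(a) If $b'\in\cB$ and $EG(Y^{b'})=EG(Y^b)$ for every monomial $G$, then $b'=b$.

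(b) If $g$ is Lipschitz and of class $C^1$, and $E\dot G=0$ for every monomial $G$, then $g=0$.
\end{prop}

\begin{proof}
We prove both parts together. In case (a) put $g=b'-b$ and $\widetilde Y=Y^{b'}$. In case (b) put $b'=b$ and $\widetilde Y=Y$. Fix $q$, and define
\begin{gather*}
g[t]=\int\psi(u-t)g(Y_u)du,\qquad\widetilde g[t]=\int\psi(u-t)g(\widetilde Y_u)du,\\
\zeta_t^b(y)=-\int\big(\psi'(u-t)y_u+\psi(u-t)b(y_u)\big)du.
\end{gather*}
The equation says that $\zeta_t^b(Y^b)=B[t]$. Take $t=Nx$ and $t_i=Nx_i$, where $x\in[-1,0]$ and $x_i\in[-2i-1,-2i]$ for $i=1,\ldots,j$. Write the Wick product as $W=P(B[t_1],\ldots,B[t_j])$, and consider
\[
\Phi(y)=P\big(\zeta^b_{t_1}(y),\ldots,\zeta^b_{t_j}(y)\big)\,\zeta_t^{b'}(y).
\]
This is a sum of integrals, with bounded weights, of products of coordinates of $y$, $b(y)$ and $b'(y)$ at widely separated real times. By Lemma \ref{interp}, stationarity and the hypothesis, $E\Phi(\widetilde Y)-E\Phi(Y)=O(N^{-q})$ in case (a), and $E\dot\Phi=O(N^{-q})$ in case (b).

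In case (a) we have $\zeta_t^b(\widetilde Y)=B[t]+\widetilde g[t]$ and $\zeta_t^{b'}(Y)=B[t]-g[t]$. In case (b) we have $\dot\zeta_t^b=g[t]$. So in both cases
\begin{equation}\label{key}
E\big[Wg[t]\big]+E\big[VB[t]\big]=O(N^{-q}),
\end{equation}
where $V=P((B[t_i]+\widetilde g[t_i])_i)-W$ in case (a), and $V=\sum_i\partial_iP\cdot g[t_i]$ in case (b). We now check the hypotheses of Lemma \ref{resp}(ii) for the coordinates of $F=g(Y_0)$.

\emph{The case $j=0$.} Here $W=1$ and $V=0$, so $EF=0$.

\emph{The case $j=1$.} Consider the matrix
\[
R(z)=E\Big[\nabla g(Y_0)\int_{-\infty}^0U_{0,u}e^{zu}du\Big].
\]
It is holomorphic for $\mathrm{Re}\,z>-\kappa$, and $\|R(z)\|\leq C/(\kappa+\mathrm{Re}\,z)$. By integration by parts, its Taylor coefficients $R_l$ at $0$ satisfy $R_le_1=c_F(l,e_1)$. Define $\widetilde R$ in the same way from $\widetilde Y$. Applying Lemma \ref{resp}(i) to both terms of (\ref{key}), we get
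\[
\sum_{l<q}\big(R_l+(-1)^l\widetilde R_l^\top\big)\rho^{(l)}(t-t_1)=O(N^{-q}).
\]
Since $H\neq\frac12$, $\rho^{(l)}(u)$ is a nonzero multiple of $u^{-\gamma-l}$ for $u>0$. As $q$ is arbitrary, $R(z)=-\widetilde R(-z)^\top$ near $0$. Hence $R$ extends to a bounded entire function which tends to $0$ at $+\infty$. By Liouville's theorem, $R=0$.

\emph{The case $j\geq2$.} Let $m=\lceil\log^2N\rceil$. Up to $O(N^{-q})$ in $L^2$, $V$ depends only on the noise in the windows $[t_i-m-1,t_i]$. The covariance of $B[t]$ with this noise has density $v\mapsto\int\psi(w)\rho(t+w-v)dw$. Expand it around $t_i$ in the $i$th window, as in Lemma \ref{resp}(i). This gives
\begin{equation}\label{add}
E\big[VB[t]\big]=\sum_{i=1}^j\sum_{l<q}a_{il}(t-t_i)^{-\gamma-l}+O(N^{-q}),
\end{equation}
where the vectors $a_{il}$ do not depend on $t$.

Suppose that $c_F(\alpha,e)\neq0$ for some $\alpha$. Let $a$ be the smallest value of $|\alpha|$ for which this happens, and take $q>j\gamma+a$. Fix the $x_i$, multiply (\ref{key}) by $N^{j\gamma+a}$ and let $N\to\infty$. By Lemma \ref{resp}(i) and (\ref{add}), the function
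\[
Q(x)=\sum_{|\alpha|=a}c_F(\alpha,e)\prod_i\rho^{(\alpha_i)}(x-x_i)
\]
is a uniform limit on $[-1,0]$ of linear combinations of the functions $(x-x_i)^{-\gamma-l}$, $i\leq j$, $l<q$. Their span has finite dimension, so it contains $Q$.

Let $\mathsf M_1$ and $\mathsf M_2$ denote analytic continuation along loops which surround only $x_1$ and only $x_2$, respectively. The operator $(\mathsf M_1-1)(\mathsf M_2-1)$ annihilates each $(x-x_i)^{-\gamma-l}$. It multiplies $Q$ by $(e^{-2\pi i\gamma}-1)^2$, which is not zero because $\gamma$ is not an integer. Thus $Q=0$ for every choice of the $x_i$. But the products $\prod_i\rho^{(\alpha_i)}(-x_i)$ are linearly independent functions of $(x_1,\ldots,x_j)$, a contradiction.

Lemma \ref{resp}(ii) now gives $g(Y_0)=0$. Since $p_b>0$, we have $g=0$.
\end{proof}

The next lemma provides functions of the earlier observations whose regression on $Y_0$ is close to $Y_0$ itself.

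\begin{lemma}\label{dense}
Let $b\in\cB$, and let $\mathcal A$ be the Banach space with norm $\sup_k\jp k^{M-1}|\chi(k)|$. The closed span $\mathcal V$ in $\mathcal A$ of the functions $\chi_b^G$, $G$ a monomial, contains $\chi_b^\Psi$ for each coordinate $\Psi$ of $Y_0$.
\end{lemma}

\begin{proof}
We use the elementary implication
\begin{equation}\label{gm}
|\chi(k)|\leq\min\big(A_1\jp k,A_2\jp k^{-M}\big)\mbox{ for all }k\quad\Longrightarrow\quad\|\chi\|_{\mathcal A}\leq A_1^{\frac1{M+1}}A_2^{\frac M{M+1}}.
\end{equation}
Let $F=e^{-ik\cdot Y_0}$, and regard $R_F$ and $c_F$ as functions of $k$. The bound (\ref{tel}) holds with the prefactor $C\jp ke^{-cm}$. By (\ref{one}), it also holds with the prefactor $C\jp k^{-M}$. By (\ref{gm}), it therefore holds in $\mathcal A$, with a smaller $c$.

We claim that $c_F(\alpha,e)\in\mathcal V$. Put $a=j\gamma+|\alpha|$ and take $q>(a+1)(M+1)$. Apply Lemma \ref{resp}(i) with $t=0$ and $t_i=Nx_i$, for finitely many configurations $(x_i)$ as in the last proof. Choose them so that the products of derivatives of $\rho$ are linearly independent on these configurations. Solving the linear system expresses $c_F(\alpha,e)$ as $N^a$ times a bounded combination of the numbers $E[WF]$, up to $O(\jp kN^{a-q})$. Since $W=P((\zeta^b_{t_i}(Y))_i)$, Lemma \ref{interp} replaces each $W$ by a bounded combination of monomials. We obtain combinations $\Gamma_N$ of monomials, independent of $k$, with
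\[
|c_F(\alpha,e)-\chi_b^{\Gamma_N}(k)|\leq C\jp kN^{a-q},\qquad|\chi_b^{\Gamma_N}(k)|\leq CN^a\jp k^{-M}.
\]
By (\ref{gm}), $\|\chi_b^{\Gamma_{N+1}}-\chi_b^{\Gamma_N}\|_{\mathcal A}\leq CN^{a-q/(M+1)}$. This is summable, which proves the claim.

The proof of Lemma \ref{resp}(ii), applied in the quotient $\mathcal A/\mathcal V$, now shows that $\chi_b^P\in\mathcal V$ for every polynomial $P$ in the variables $h^*$, $h\in C_c^\infty$. Choose an orthonormal basis of $\cH$ made of such variables, whose first $d$ elements span $\{(\psi_0v)^*:v\in\R^d\}$. By (\ref{der}), the Hermite expansion of $\Psi$ in this basis converges in $L^2$ together with its derivatives of order at most $M$ in the first $d$ variables. We conclude by (\ref{one}).
\end{proof}

Let $G_1,G_2,\ldots$ enumerate the monomials built from the identity and from a countable dense subset of $\cB$. By approximation and (\ref{gm}), Proposition \ref{inj} and Lemma \ref{dense} remain true with only these monomials.

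\subsection{Stability}

For a vector-valued distribution $f$ supported in $K$ and a positive weight $\omega$, put
\[
f^\sharp(k)=|\widehat f(k)|+|k\cdot\widehat f(k)|,\qquad\mathcal N_\omega(f)=\|\omega f^\sharp\|_{L^2}.
\]
We call $\omega$ \emph{admissible} if $\omega(0)=1$ and $\omega(k)\leq\jp{k-k'}^\sigma\omega(k')$ for all $k,k'$. The smallest admissible weight is $\omega_0=\jp k^{-\sigma}$. Let $\mathcal D$ be the space of sums $g=\ell+f$, where $\ell$ is affine, $f$ is supported in $K$ and $\mathcal N_{\omega_0}(f)<\infty$.

Let $G$ be a linear combination of monomials. The derivative of $b\mapsto\chi_b^G$ in the direction $g$ is
\begin{equation}\label{lin}
\cL_b^Gg(k)=\int_{-\infty}^0E\big[e^{-ik\cdot Y_0}\big(D_tG-iG\,k^\top U_{0,t}\big)g(Y_t)\big]dt,\qquad D_tG=\sum_{z\geq t}\frac{\partial G}{\partial y_z}U_{z,t}.
\end{equation}
Note that $D_tG=0$ for $t>-1$, and that $\cL_b^Gg(0)=E\dot G$. With $\cL^G_{b,b'}=\int_0^1\cL^G_{b+\lambda(b'-b)}d\lambda$, we have
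\begin{equation}\label{sec}
\chi_{b'}^G-\chi_b^G=\cL_{b,b'}^G(b'-b).
\end{equation}
Inserting the Fourier inversion formula for $f$ in (\ref{lin}) writes $\cL_b^Gf(k)$ as the integral of $\widehat f(k')$ against a kernel. This kernel is continuous in $(b,k,k')$, and is bounded by $C\jp k\jp{k-k'}^{-M}$ in view of (\ref{two}). We use it to extend $\cL_b^G$ to $\mathcal D$. Finally, set
\[
a(k)=\int_0^\infty e^{-t-|k|^2t^{2H}/2}dt\asymp\jp k^{-1/H}.
\]

\begin{lemma}\label{princ}
For $b\in\cB$ and $g=\ell+f\in\mathcal D$,
\[
\Big|\frac{\cL_b^Gg(k)}{a(k)}+\big(\dv(p_b^Gf)\big)^\wedge(k)\Big|\leq C\jp k^{-\delta}\int\jp{k-k'}^{-\sigma-2d}f^\sharp(k')dk'+C|\ell|\jp k^{-\sigma-2d}.
\]
\end{lemma}

\begin{proof}
By (\ref{one}), $|\cL_b^G\ell(k)|\leq C|\ell|\jp k^{1-M}$, which accounts for the last term. For $f$, split the factor in (\ref{lin}) as
\[
-iGe^tk^\top\;-\;iGk^\top(U_{0,t}-e^tI)\;+\;D_tG.
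\]
Apply (\ref{three}) to the first part. Its main term is
\[
-a(k)(2\pi)^{-d}\int\chi_b^G(k-k')\,ik\cdot\widehat f(k')dk'=-a(k)\big(\dv(p_b^Gf)\big)^\wedge(k).
\]
In its remainder, use $|k\cdot\widehat f(k')|\leq\jp{k-k'}f^\sharp(k')$. Apply (\ref{two}) to the other two parts. By (\ref{der}), the second part has $\|\cdot\|_*$ norm at most $Ce^{ct}|k|\tau\leq Ce^{ct}\Lambda\tau^{1-H}$. The third has norm at most $Ce^{ct}$, and vanishes unless $\tau=1$. Since $H\delta\leq1-H$, the total error is at most
\[
C\int\jp{k-k'}f^\sharp(k')\int_{-\infty}^0e^{ct}\tau^{H\delta}\Lambda^{1-M}dt\,dk'.
\]
Now $\Lambda^{1-M}\leq\jp{k-k'}^{2+1/H-M}(1+|k|\tau^H)^{-1-1/H}$. As $\delta<1$,
\[
\int_{-\infty}^0e^{ct}\tau^{H\delta}(1+|k|\tau^H)^{-1-1/H}dt\leq C\jp k^{-1/H-\delta}.
\]
The result follows, because $M-3-1/H\geq\sigma+2d$.
\end{proof}

\begin{lemma}\label{ell}
Let $b_*\in\cB$. There are linear combinations $\Gamma_0,\ldots,\Gamma_d$ of the $G_i$ and a constant $C$ with the following property. For all $b,b'\in\cB$ close enough to $b_*$, all admissible $\omega$ and all $g=\ell+f\in\mathcal D$,
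\begin{equation}\label{elleq}
\mathcal N_\omega(f)\leq C\Big(\sum_{i=0}^d\big\|\omega\jp k^{1/H}\cL_{b,b'}^{\Gamma_i}g\big\|_{L^2}+\mathcal N_{\omega\jp k^{-\delta}}(f)+|\ell|\Big).
\end{equation}
In particular, the left side is finite when the right side is.
\end{lemma}

\begin{proof}
Take $\Gamma_0=1$. By Lemma \ref{dense}, we can choose $\Gamma_i$ so that $p_{b_*}^{\Gamma_i}$ is arbitrarily close in $C^1$ to $y\mapsto y_ip_{b_*}(y)$. Put
\[
\bar p_i=\int_0^1p^{\Gamma_i}_{b+\lambda(b'-b)}d\lambda,\qquad u_i=\dv(\bar p_if).
\]
By (\ref{one}), the $\bar p_i$ are bounded in $C^{M-d-1}$, and depend continuously on $(b,b')$ in $C^1$. We have
\[
(\bar p_0\nabla\bar p_i-\bar p_i\nabla\bar p_0)\cdot f=\bar p_0u_i-\bar p_iu_0\quad(1\leq i\leq d),\qquad\bar p_0\dv f=u_0-\nabla\bar p_0\cdot f.
\]
The matrix of the first system is close to $p_{b_*}^2I$, so it is uniformly invertible on a neighborhood of $K$. Thus $f$ and $\dv f$ are linear combinations of the $u_i$. The coefficients can be taken with a fixed compact support and bounded in $C^{M-d-2}$. Since $M-d-2\geq2\sigma+1$, their Fourier transforms are integrable against $\jp k^\sigma$. Young's inequality gives $\mathcal N_\omega(f)\leq C\sum_i\|\omega\widehat u_i\|_{L^2}$.

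It remains to bound $\widehat u_i$ by Lemma \ref{princ}. Moving the weight $\omega\jp k^{-\delta}$ from $k$ to $k'$ leaves the integrable kernel $\jp{k-k'}^{\delta-2d}$. A second use of Young's inequality gives (\ref{elleq}).
\end{proof}

For $J\geq1$, define
\[
w_J(k)=\jp k^\nu\jp{k/J}^{-d-\nu}.
\]

\begin{theorem}\label{stab}
Assume (\ref{ass}). There are an integer $r$ and a constant $C$ such that, for all $b,b'\in\cB$ and $J\geq1$,
\begin{equation}\label{stabeq}
\|b'-b\|\leq C\sum_{i=1}^r\big\|w_J(\chi_{b'}^{G_i}-\chi_b^{G_i})\big\|_{L^2}+CJ^{-s}.
\end{equation}
In particular, $\|b'-b\|\leq C\sum_{i\leq r}\|p_{b'}^{G_i}-p_b^{G_i}\|_{H^\nu(\R^d)}$.
\end{theorem}

\begin{proof}
Write $b'-b=\ell+f$. We first show that there is $r$ such that, for all $b,b'\in\cB$ and all admissible $\omega\leq1$,
\begin{equation}\label{goal}
|\ell|+\mathcal N_\omega(f)\leq r\sum_{i=1}^r\big\|\omega\jp k^{1/H}(\chi_{b'}^{G_i}-\chi_b^{G_i})\big\|_{L^2}.
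\end{equation}
Suppose that (\ref{goal}) fails for every $r$, for some $b_r,b_r',\omega_r$. Along a subsequence, $b_r$ and $b_r'$ converge in $\cB$. The left side of (\ref{goal}) is bounded and $\omega_r\geq\omega_0$. Hence the two limits have the same functions $\chi^{G_i}$, and in particular the same values at $k=0$. By Proposition \ref{inj}(a), the limits are equal. Call their common value $b_*$.

Let $g_r=\ell_r+f_r$ be the multiple of $b_r'-b_r$ with $|\ell_r|+\mathcal N_{\omega_r}(f_r)=1$. By (\ref{sec}),
\begin{equation}\label{zero}
\big\|\omega_r\jp k^{1/H}\cL^{G_i}_{b_r,b_r'}g_r\big\|_{L^2}\longrightarrow0\qquad\mbox{for each }i.
\end{equation}
The $f_r$ are supported in $K$ and bounded in $H^{-\sigma}$. Along a further subsequence, $\ell_r\to\ell$ and $\widehat f_r\to\widehat f$ locally uniformly, for some $g=\ell+f\in\mathcal D$.

This limit is not zero. Indeed, for every $R$,
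\[
\mathcal N_{\omega_r\jp k^{-\delta}}(f_r)\leq R^{-\delta}+\|f_r^\sharp\|_{L^2(|k|\leq R)}.
\]
If $g$ were zero, (\ref{elleq}) and (\ref{zero}) would give $|\ell_r|+\mathcal N_{\omega_r}(f_r)\to0$, against the normalization.

The bound on the kernel of $\cL^G_b$ shows that $\cL^{G_i}_{b_r,b_r'}g_r\to\cL^{G_i}_{b_*}g$ pointwise, and that the limit is continuous. By (\ref{zero}) and Fatou's lemma, $\cL_{b_*}^{G_i}g=0$ for all $i$. Apply (\ref{elleq}) to $g$, with $b=b'=b_*$ and $\omega=\jp k^\beta$, and increase $\beta$ from $-\sigma$ to $\sigma$ in steps of at most $\delta$. We find $f\in H^\sigma$. Since $\sigma>1+d/2$, $g$ is Lipschitz and of class $C^1$. So $E\dot G_i=\cL_{b_*}^{G_i}g(0)=0$ for all $i$, and Proposition \ref{inj}(b) gives $g=0$. This contradiction proves (\ref{goal}).

Now take $\omega=w_J\jp k^{-1/H}$. It equals $\jp{k/J}^{-\sigma}$ if $d\geq2$, and $\jp k^{-1}\jp{k/J}^{-1/H}$ if $d=1$. In both cases it is admissible and at most $1$. For $|k|\leq J$ we have $\omega f^\sharp\geq c|\widehat f|$, where for $d=1$ we use $f^\sharp=\jp k|\widehat f|$. The frequencies $|k|>J$ contribute at most $CJ^{-s}$ to $\|f\|_{L^2}$. This proves (\ref{stabeq}). Letting $J\to\infty$ gives the last assertion.
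\end{proof}

\subsection{Rate of convergence of a minimum distance estimator}

We first bound the correlations of the variables that will be averaged.

\begin{lemma}\label{cov}
Let $G$ be a monomial and $F=Ge^{-ik\cdot Y_0}$. Uniformly in $b\in\cB$, $k\in\R^d$ and integers $t\geq1$,
\begin{equation}\label{cov1}
|\Cov(F,F\circ\sh_t)|\leq C\jp k^{2-M}t^{-\gamma}.
\end{equation}
Let $\xi(k)$ be the gradient of $v\mapsto\chi^G_{b+v}(k)$ at $v=0\in\R^d$, and let
$\widetilde F=F-EF-\xi(k)\cdot(B_0-B_{-1})$.
If $\frac12<H<\frac34$, then, uniformly in $b$ and $k$,
\begin{equation}\label{cov2}
\sum_{t\geq0}|\Cov(\widetilde F,\widetilde F\circ\sh_t)|\leq C.
\end{equation}
\end{lemma}

\begin{proof}
We have $\partial_hF=\int D_uF\,h(u)du$, with $D_uF$ defined as in (\ref{lin}). Integrate by parts in $u$, using $\partial_uU_{z,u}=-U_{z,u}\nabla b(Y_u)$. This gives
\[
\partial_hF=e^{-ik\cdot Y_0}\int\Psi_u\cdot\Big(\int_0^uh\Big)\,\varpi(du),
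\]
where $\varpi$ is Lebesgue measure on $(-\infty,0]$ plus finitely many unit masses. By (\ref{der}), $\Psi_u$ and its first $M$ derivatives are $O(\jp ke^{-c|u|})$ in every $L^p$.

Let $B'$ be an independent copy of $B$, and $B^\lambda=\lambda B+\sqrt{1-\lambda^2}B'$. The Gaussian covariance identity (see \cite[Chapter 2]{NP}) states that
$\Cov(F_1,F_2)=\int_0^1E\langle DF_1(B),DF_2(B^\lambda)\rangle d\lambda$,
where $D$ is the Malliavin derivative. Here it gives
\[
\Cov(F,F\circ\sh_t)=\int_0^1\!\!\iint r_t(u,v)\,E\Big[(e^{-ik\cdot Y_0}\Psi_u)(B)\cdot\overline{(e^{-ik\cdot Y_0}\Psi_v)(\sh_tB^\lambda)}\Big]\varpi(du)\varpi(dv)d\lambda,
\]
with $r_t(u,v)=E[B^1_u(B^1_{t+v}-B^1_t)]$. We have $|r_t(u,v)|\leq C\jp u^3\jp v^3t^{-\gamma}$: use the kernel $\rho$ if $|u|,|v|\leq t/4$, and the Cauchy-Schwarz inequality otherwise.

Let $h=\psi_0(\cdot-t)k/|k|$. Differentiate $(B,B')$ in the direction $(\lambda h,\sqrt{1-\lambda^2}h)$. This moves $B^\lambda$ in the direction $h$, and leaves the first factor unchanged. As in Lemma \ref{osc}, $M$ integrations by parts bound the expectation by $C\jp k^{2-M}e^{-c|u|-c|v|}$. This proves (\ref{cov1}).

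Now let $\frac12<H<\frac34$, so that $\frac12<\gamma<1$. Adding $v$ to the drift amounts to moving the noise in the constant direction $v$. Hence $\xi(k)\cdot v=E\partial_vF$, and $|\xi(k)|\leq C\jp k^{1-M}$ by (\ref{one}). The covariance of $F$ with a unit increment of $B$ at lag $\pm t$ is $O(\jp kt^{-\gamma})$, by the same identity. So (\ref{cov1}) also holds for $\widetilde F$.

By construction, $E\widetilde F=0$ and $R_{\widetilde F}(v)=0$ for constant $v$. Take $m=\lceil C\log(2+t+|k|)\rceil$ with $C$ large. Then $\|\widetilde F-\widetilde F^{(m)}\|_2$, $E\widetilde F^{(m)}$ and $R^m_{\widetilde F}(v)$ are $O(t^{-2})$ for $|v|=1$. Use (\ref{series}) with two windows at distance $t$. The term $l=0$ is $O(t^{-2})$. In the term $l=1$, write the kernel as the constant $\rho(t)$ plus a remainder. The constant contributes $\rho(t)\sum_i|R^m_{\widetilde F}(e_i)|^2=O(t^{-2})$, the sum being over the coordinate vectors. The remainder contributes $O(m^3t^{-\gamma-1})$. The terms $l\geq2$ add up to $O(m^4t^{-2\gamma})$. Therefore
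\[
|\Cov(\widetilde F,\widetilde F\circ\sh_t)|\leq Ct^{-2\gamma}\log^4(2+t+|k|).
\]
If $m^2t^{-\gamma}$ is too large for (\ref{series}) to apply, this bound is trivial. Take its geometric mean with (\ref{cov1}), giving the latter a weight $\epsilon>0$ such that $\gamma(2-\epsilon)>1$. The result is summable in $t$, uniformly in $k$.
\end{proof}

Let $\cB^+$ be the class $\cB$ with $L$ replaced by $L+1$, and let $G_1,\ldots,G_r$ be given by Theorem \ref{stab} for $\cB^+$. These monomials involve only times in $[-n_0,-1]$, for some $n_0$. For $n\geq2n_0$, put $J=n^{1/(2s+2\nu+d)}$ and
\begin{gather*}
\widehat\chi_n^G(k)=\frac1{n-n_0}\sum_{t=n_0+1}^nG(X_{t+\cdot})e^{-ik\cdot X_t},\\
\widehat b_n\in\mathop{\rm argmin}_{b'\in\cB^+}d_n(b'),\qquad d_n(b')=\sum_{i=1}^r\big\|w_J(\widehat\chi_n^{G_i}-\chi_{b'}^{G_i})\big\|_{L^2}.
\end{gather*}
The function $d_n$ is continuous on the compact set $\cB^+$, so a measurable minimizer exists.

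\begin{theorem}\label{upper}
Assume (\ref{ass}), and let $\Delta>0$ be fixed. Then
\[
\sup_{b\in\cB}\big(E\|\widehat b_n-b\|^2\big)^{1/2}\leq C(\varepsilon_n+n^{H-1}).
\]
If moreover $H<\frac34$, then
\begin{equation}\label{exp}
\sup_{b\in\cB}\big(E\|\widehat b_n-b-B_T/T\|^2\big)^{1/2}\leq C\varepsilon_n.
\end{equation}
In that case $\Theta$ and $f$ are estimated at the rate $\varepsilon_n$.
\end{theorem}

\begin{proof}
By (\ref{stabeq}), the triangle inequality and the definition of $\widehat b_n$,
\begin{equation}\label{oracle}
\|\widehat b_n-b'\|\leq Cd_n(b')+C\varepsilon_n\qquad\mbox{for all }b'\in\cB^+.
\end{equation}
Replacing $X$ by $Y$ changes the $t$th term of $\widehat\chi_n^G(k)$ by at most $C\min(1,\jp ke^{-\kappa t})$ in $L^2$. It therefore changes $\widehat\chi_n^G(k)$ by at most $C\jp k^{1/4}/n$. With (\ref{cov1}) and $\gamma\neq1$, we get
\[
E|\widehat\chi_n^G(k)-\chi_b^G(k)|^2\leq C\big(n^{-1}+\jp k^{1/2}n^{-2}+\jp k^{2-M}n^{-\gamma}\big).
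\]
We have $w_J\leq J^\nu\jp{k/J}^{-d}$, $w_J\leq\jp k^\nu$ and $M>2\nu+2+d$. Integration against $w_J^2$ gives
\[
Ed_n(b)^2\leq C\big(J^{2\nu+d}/n+n^{-\gamma}\big)=C(\varepsilon_n^2+n^{2H-2}).
\]
The first assertion follows from (\ref{oracle}) with $b'=b$. For $H<\frac12$ it implies (\ref{exp}), since $n^{H-1}\leq\varepsilon_n$.

Let $\frac12<H<\frac34$ and $v_n=B_n/n$. Using (\ref{cov2}) instead of (\ref{cov1}), we obtain
\[
E|\widehat\chi_n^G(k)-\chi_b^G(k)-\xi(k)\cdot v_n|^2\leq C\big(n^{-1}+\jp k^{1/2}n^{-2}\big).
\]
Taylor's formula, (\ref{der}) and $M-1$ integrations by parts give, for $|v|\leq1$,
\[
|\chi_{b+v}^G(k)-\chi_b^G(k)-\xi(k)\cdot v|\leq C|v|^2\jp k^{3-M}.
\]
On the event $|v_n|\leq1$ we have $b+v_n\in\cB^+$. Since $E|v_n|^4=Cn^{4H-4}\leq C/n$, it follows that
\[
E\big[d_n(b+v_n)^2;\ |v_n|\leq1\big]\leq C\varepsilon_n^2.
\]
On this event, apply (\ref{oracle}) with $b'=b+v_n$. On its complement, the squared error is at most $C|v_n|^4$. This proves (\ref{exp}).
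\end{proof}

\subsection{Optimality of the rate}

Fix $\theta\in(\kappa,L)$. Let $P_f$ be the law of $(X_0,\ldots,X_n)$ for the drift $-\theta x+f(x)$, and let $\mathsf g_v$ be the Gaussian law $\mathcal N(0,vI_d)$. To bound the Kullback-Leibler divergence, we reveal a part of the noise which makes the observations Markov, but which leaves the path between two observations uncertain.

\begin{lemma}\label{kl}
There is a function $v(t)\geq c(t\wedge(1-t))^{2H}$ on $(0,1)$ such that, if $\|f\|_{C^2}$ is small enough,
\[
\mathrm{KL}(P_f,P_0)\leq Cn\Big(\int_0^1\big(\|\mathsf g_{v(t)}*f\|_\infty+\|\mathsf g_{v(t)}*\dv f\|_\infty\big)dt+\|f\|_{C^2}^2\Big)^2.
\]
\end{lemma}

\begin{proof}
For $\beta\in C_c^\infty(0,1)$, put $\mathcal I\beta(t)=\int_0^te^{-\theta(t-u)}d\beta(u)$. Choose $\beta_*$ with $\mathcal I\beta_*(1)=1$. Choose $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\varphi=1$ on $[\frac14,\frac12]$. For $j\geq0$, set
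\[
\varphi_j^+(t)=2^{-jH}\varphi(2^jt),\qquad\varphi_j^-(t)=\varphi_j^+(1-t),\qquad\beta_j^\pm(t)=\varphi_j^\pm(t)+\theta\int_0^t\varphi_j^\pm.
\]
Then $\beta_j^\pm\in C_c^\infty(0,1)$ and $\mathcal I\beta_j^\pm=\varphi_j^\pm$. Let $(\beta_\iota)$ be the family formed by $\beta_*$ and the $\beta_j^\pm$. We count $\beta_*$ in level $j=0$.

Consider a finite sum $w=\sum_{\iota,i}c_{\iota i}\beta_\iota(\cdot-i)$ with $i\in\mathbb Z$, and let $w_j$ be its part of level $j$. Different translates have disjoint supports, so
\[
\sum_j2^{j(2H+1)}\big(\|w_j\|_{L^2}^2+2^{-4j}\|w_j''\|_{L^2}^2\big)\leq C\sum c_{\iota i}^2.
\]
Also $\sum_j2^{-j(2H+1)}(1+|2^{-j}\lambda|^4)^{-1}\leq C|\lambda|^{-2H-1}$. The Cauchy-Schwarz inequality gives
\[
\|(w')^*\|_2^2=c_H'\int|\widehat w(\lambda)|^2|\lambda|^{2H+1}d\lambda\leq C\sum c_{\iota i}^2.
\]
Let $Z_{\iota i}$ be independent standard Gaussian vectors. By duality, the last inequality says that the covariance of $\sum Z_{\iota i}\beta_\iota(\cdot-i)$ is at most $C$ times that of $B$, as a quadratic form. So for a small $\epsilon_0>0$ we may write
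\[
B=\eta+\epsilon_0\sum_{\iota,i}Z_{\iota i}\beta_\iota(\cdot-i),
\]
where $\eta$ is a continuous Gaussian process independent of the $Z_{\iota i}$.

Given $\eta$, the sequence $(X_i)$ is a Markov chain, and the law of $\eta$ does not depend on $f$. By data processing and the chain rule, $\mathrm{KL}(P_f,P_0)$ is at most $n$ times the supremum of the $\chi^2$ divergences between the transition laws. We bound these on $[0,1]$, for a fixed starting point and a fixed $\eta$.

Let $y$ be the coefficient of $\epsilon_0\beta_*$. For $f=0$ the solution is
\[
X_t^0=\bar x_t+\epsilon_0\,\mathcal I\beta_*(t)\,y+Z_t,
\]
where $\bar x$ is deterministic and $Z$ is the Gaussian series in the $\varphi_j^\pm$. The process $Z$ is independent of $y$, $Z_1=0$, and $Z_t$ has law $\mathsf g_{v(t)}$ with
\[
v(t)=\epsilon_0^2\sum_{j,\pm}\varphi_j^\pm(t)^2\geq c(t\wedge(1-t))^{2H}.
\]
For general $f$ we have $X_t^f=X_t^0+\int_0^te^{-\theta(t-u)}f(X_u^f)du$. Thus, given $Z$,
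\[
\frac{X_1^f-\bar x_1}{\epsilon_0}=y+S(y),\qquad S(y)=\frac1{\epsilon_0}\int_0^1e^{-\theta(1-t)}f(X_t^f)dt.
\]
Define $S_0$ in the same way with $X^0$ in place of $X^f$, and put $\varrho=\|f\|_{C^2}$. Gronwall's lemma gives $\|S\|_{C^2}\leq C\varrho$ and $\|S-S_0\|_{C^1}\leq C\varrho^2$. For small $\varrho$, the map $y\mapsto y+S(y)$ is a diffeomorphism. By the change of variables formula, it sends $\mathsf g_1$ to a law whose density with respect to $\mathsf g_1$ is
\[
1+y\cdot S_0(y)-\dv S_0(y)+O(\varrho^2e^{|y|}).
\]
The derivative of $X_t^0$ in $y$ is a scalar multiple of the identity, so $\dv S_0$ involves only $\dv f$. Averaging over $Z$ replaces $f$ and $\dv f$ by their convolutions with $\mathsf g_{v(t)}$. Subtracting $1$ and taking the norm in $L^2(\mathsf g_1)$ finishes the proof.
\end{proof}

\begin{theorem}\label{lower}
Assume (\ref{ass}), and let $\Delta>0$ be fixed. There is $c>0$ such that, for all large $n$ and all estimators $\widetilde f$ and $\widetilde\mu$,
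\[
\sup_{b\in\cB}E\|\widetilde f-f\|_{L^2}^2\geq c\,\varepsilon_n^2,\qquad\sup_{b\in\cB}E|\widetilde\mu-\mu|^2\geq c\,n^{2H-2}.
\]
Together with Theorem \ref{upper}, this gives (\ref{main}).
\end{theorem}

\begin{proof}
Take a nonzero field $\Phi_0\in C_c^\infty(\R^d,\R^d)$, with zero divergence if $d\geq2$. Let $\Phi$ be its image under the $q$th power of the Laplacian, where $2q>1/H$. With $J=n^{1/(2s+2\nu+d)}$ and a small $\epsilon>0$, consider the functions
\[
f(x)=\epsilon J^{-s}\sum_l\pm\,\Phi(J(x-x_l)).
\]
The points $x_l$ are chosen so that the terms have disjoint supports in $K$, and their number is of order $J^d$. All the drifts $-\theta x+f(x)$ belong to $\cB$. Moving the Laplacians to the Gaussian kernel gives
\[
\|\mathsf g_v*f\|_\infty\leq C\epsilon J^{-s}\min\big(1,(J^2v)^{-q}\big),\qquad\mbox{so}\qquad\int_0^1\|\mathsf g_{v(t)}*f\|_\infty dt\leq C\epsilon J^{-s-1/H}.
\]
The corresponding integral for $\dv f$ vanishes if $d\geq2$, and is at most $C\epsilon J^{1-s-1/H}$ if $d=1$. Moreover, $\|f\|_{C^2}^2\leq C\epsilon^2J^{4-2s}\leq C\epsilon J^{-s-\nu}$. Lemma \ref{kl} yields
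\[
\mathrm{KL}(P_f,P_0)\leq C\epsilon^2nJ^{-2s-2\nu}=C\epsilon^2J^d.
\]
By the Varshamov-Gilbert bound, at least $e^{cJ^d}$ of these functions are at mutual $L^2$ distances at least $c\epsilon J^{-s}$. For small $\epsilon$, Fano's inequality shows that every test between them has maximal error probability at least $\frac12$, see \cite[Chapter 2]{Ts}. Since $J^{-s}=\varepsilon_n$, the first bound follows.

For the second bound, compare the drifts $-\theta x$ and $\mu-\theta x$. Let $h(u)=\mu\,\vartheta(u/n)$, where $\vartheta\in C_c^\infty$ equals $1$ on $[0,1]$. On $[0,n]$, changing the drift amounts to shifting $B$ by $\int_0^\cdot h$. By the Cameron-Martin formula, the divergence is at most $\frac12\|h^*\|_2^2=C|\mu|^2n^{2-2H}$. Take $|\mu|=\epsilon n^{H-1}$ and apply the two-point bound.
\end{proof}

\begin{remark}\rm
The condition $H\neq\frac12$ cannot be removed when $d\geq2$. Let $A$ generate the rotations of a coordinate plane. For Brownian noise, the drifts $-\theta x$ and $-\theta x+(2\pi/\Delta)Ax$ give the same law to the observations, as in \cite{P}. Both belong to $\cB$ if $L\geq\theta+2\pi/\Delta$, and the minimax risk then does not tend to zero.
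\end{remark}

\begin{remark}\rm
For $H<\frac12$ the rate in (\ref{main}) is $\varepsilon_n$. It equals $n^{-s/(2s+2/H-1)}$ in dimension one and $n^{-s/(2s+2/H+d)}$ in higher dimensions. When $n^{H-1}\geq\varepsilon_n$, a continuous record would not improve the rate, because the proof of the second bound in Theorem \ref{lower} applies to the whole path.

Suppose that $H<\frac34$ and $n^{1-H}\varepsilon_n\to0$, and let $\widehat\mu_n$ be the constant term of $\widehat b_n$. By (\ref{exp}) and Chebyshev's inequality, the Kolmogorov distance between each coordinate of $T^{1-H}(\widehat\mu_n-\mu)$ and the standard normal law is at most $C(n^{1-H}\varepsilon_n)^{2/3}$. For $H\geq\frac34$ we have determined the minimax rate for $b$, but not the rate for $f$ alone.
\end{remark}

\end{document}
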